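# A Dimension-Free Wilks Inequality for the Lasso in Linear Regression, with Applications to Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian regression, fitting $k$ prespecified noise variables lowers the deviance by a $\chi^2_k$ amount, whereas fitting the best $k$ out of $K$ can lower it by about $2k\log K$. We show that the number of candidates plays no such role along the lasso path. Consider the $\ell_1$-penalized likelihood path, stopped when it first needs more than $k$ variables. For every design matrix, every mean vector and every known positive, differentiable and strictly log-concave error density, its likelihood ratio statistic against the true mean obeys the Chernoff bound of the $\chi^2_{2k}$ distribution. For pure Gaussian noise the statistic is stochastically dominated by $\chi^2_{2k}$, and this is sharp. For Gaussian errors with known variance, we deduce a stepwise stopping rule whose probability of going past a fixed correct model is bounded uniformly over all designs. In the same setting, a locally averaged $C_p$ estimates the loss along the whole path with an error that depends on neither $n$ nor $K$. This gives loss efficient tuning when the oracle loss diverges and the oracle model is not too large relative to that loss.

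## 1 Introduction

Most selection procedures for regression work in two stages. The covariates are first arranged along a path of models, and a criterion then decides where to stop. The classical theory describes the second stage for a path fixed in advance. In practice the path is built from the same data, often from a very large number of correlated candidates.

The Prediction Divergence Criterion (PDC) of Guerrier and Victoria-Feser (2015) illustrates this gap. It compares the predictions of consecutive models, and its authors find that it adds very few superfluous variables however many larger models are available. They derive this property, and study loss efficiency, for a fixed order of the covariates. They apply the criterion to a greedy order, and they leave the lasso sequence for future research (their Remark F). This raises the question of whether any data-driven path admits guarantees that are free of the number of candidates and of their correlations. Earlier work on this question is reviewed in Appendix A.

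In this paper we show that the lasso path does. Let $W_k$ be twice the log-likelihood ratio between the lasso fit and the true mean, at the point where the path first needs more than $k$ variables. Our main result is that

$$\Pr(W_k\ge t)\le \left(\frac{t}{2k}\right)^k e^{k-t/2},\qquad t\ge 2k .$$

The right-hand side is the Chernoff bound for $\chi^2_{2k}$. The errors must have a known positive, differentiable and strictly log-concave density, which serves as the likelihood. Nothing is assumed about the design or the mean, so the linear model may be dense or wrong. Under pure Gaussian noise, the bound improves to exact stochastic domination by $\chi^2_{2k}$. Thus, in the Gaussian case, the search carried out by the lasso costs at most one extra degree of freedom per variable.

The proof of the main result rests on a scaling identity, which appears when the path is indexed by its deviance instead of its penalty. For Gaussian errors, the same identity gives an optimism theorem that holds simultaneously along the path. From these results we obtain two selection rules for known variance. The first is a stepwise rule with a constant threshold and a design-free bound on the probability of going past a fixed correct model. It is consistent under an exact recovery condition and a signal condition, when the threshold diverges arbitrarily slowly. The second tunes the lasso and satisfies an oracle inequality with leading constant one, in which $n$, $K$ and the design do not appear.

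Section 2 gives two examples. Section 3 states the likelihood ratio inequalities and the optimism theorem. Section 4 treats underfitting, overfitting, consistency, loss efficiency and arbitrary ordering rules. All proofs are in Appendix B.

## 2 An Illustrative Example: Fitting Pure Noise

Let $y\sim\mathcal N(0,I)$, so that every selected variable is superfluous.

First take $X=I_K$ and let $Z_1\ge Z_2\ge\dots$ be the ordered squared observations. Least squares on the best $k$ variables lowers the residual sum of squares (RSS) by $Z_1+\dots+Z_k$, which is about $2k\log K$. Just before its $(k+1)$th variable enters, the lasso has lowered the RSS only by

$$T_k=\sum_{i=1}^k (Z_i-Z_{k+1})=\sum_{i=1}^k i\,(Z_i-Z_{i+1}). \tag{1}$$

As $K\to\infty$, the variables $i(Z_i-Z_{i+1})$ converge jointly to independent $\chi^2_2$ variables (Weissman, 1978; see also Lockhart et al., 2014). Hence $T_k$ converges in law to $\chi^2_{2k}$. Theorem 2 will show that no design does worse than this limit.

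There is no such guarantee for the PDC on the forward stepwise path, which minimizes $\|\hat y_j-\hat y_{j+1}\|^2+cj$ over the least squares fits $\hat y_j$. Split $\mathbb R^n$ into $N$ orthogonal blocks of dimension $d>2cN+4$. As covariates in each block, take finitely many unit vectors such that every direction of the block has squared cosine at least $1-1/(2d)$ with one of them.

With probability tending to one as $d\to\infty$, every block of $y$ has squared norm between $d/2$ and $2d$. A block not yet used then offers a drop in RSS of at least $d/2-1$, and a block already used offers at most $1$. The criterion is therefore at least $d/2-1$ for $j<N$, and at most $1+cN$ for $j=N$. So at least $N$ noise variables are selected, and $N$ is arbitrary.

## 3 The Likelihood Ratio of the Lasso and an Associated Optimism Theorem

We work in the following two settings.

SETTING A: *We observe $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ is arbitrary. The error $\varepsilon$ has density $f=e^{-V/2}$, where $V:\mathbb R^n\to\mathbb R$ is known, differentiable and strictly convex. The design $X$ is any non-random $n\times K$ matrix, with columns $x_1,\dots,x_K$.*

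SETTING B: *Setting A holds with $\varepsilon\sim\mathcal N(0,\sigma^2I)$, so that $V(r)=\|r\|^2/\sigma^2$ up to a constant.*

The lasso path consists of the minimizers of $V(y-X\beta)+\lambda\|\beta\|_1$. We index it by the drop in deviance. Let $D=V(y)-\min_\beta V(y-X\beta)$. For $0\le s\le D$, consider the problem

$$\text{minimize }\|\beta\|_1\quad\text{subject to}\quad V(y-X\beta)\le V(y)-s. \tag{2}$$

All its solutions have the same fit $\hat y(s)$. Let $k(s)$ be the smallest number of nonzero coefficients in a solution. For an integer $k\ge0$, define

$$T_k=\sup\{s\le D:\ k(s')\le k\text{ for almost every }s'\le s\},\qquad W_k=2\log\frac{f(y-\hat y(T_k))}{f(y-\mu)} .$$

Thus $T_k$ is the drop in deviance achieved before the path first needs more than $k$ variables. Variables may enter and leave any number of times before then. We have $W_k=W_0+T_k$, where $W_0=V(y-\mu)-V(y)$.

THEOREM 1: *In Setting A, for every $k\ge1$ and $t\ge 2k$,*

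$$\Pr(W_k\ge t)\le\left(\frac{t}{2k}\right)^k e^{k-t/2}.$$

*Moreover, for every $k\ge0$ and $x>0$,*

$$\Pr\left(W_k\ge 2k+2\sqrt{2kx}+2x\right)\le e^{-x}.$$

For pure Gaussian noise we have $W_k=T_k$, and the worst case can be identified exactly.

THEOREM 2: *In Setting B with $\mu=0$, for every $k\ge1$ and $t>0$,*

$$\Pr(T_k\ge t)\le\Pr(\chi^2_{2k}\ge t).$$

*The supremum of the left-hand side over $n$, $K$ and $X$ equals the right-hand side.*

REMARK A: *Suppose that $\sigma$ is unknown and $\operatorname{rank}X<n$. The drop in RSS, $\sigma^2T_k$, depends only on the projection of $y$ on the column space of $X$. It is therefore independent of the usual estimator $\hat\sigma^2$ from the full model. By Theorem 2, the test of $\mu=0$ that compares $\sigma^2T_k/(2k\hat\sigma^2)$ with the $F_{2k,\,n-\operatorname{rank}X}$ distribution is conservative.*

REMARK B: *Since $K$ is unrestricted, both theorems cover every penalty that is a polyhedral norm. Replace $X$ by $XB$, where the columns of $B$ are the vertices of the unit ball. Then $k$ counts the vertices in use.*

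REMARK C: *Theorem 1 has no analogue for discrete responses. In logistic regression with uniformly random labels $y\in\{-1,1\}^n$, take all $2^n$ sign vectors as covariates. The whole path can be fitted with the single column $y$, and the likelihood ratio statistic tends to $2n\log2$ along it.*

We next turn to optimism in Setting B. Let $\mathcal S=\{0\}\cup[1,D]$. Define the locally averaged model size by $\kappa(0)=0$ and $\kappa(s)=\int_{s-1}^s k(s')\,ds'$ for $s\ge1$. The loss and the corresponding version of Mallows' $C_p$ are

$$L(s)=\frac{\|\hat y(s)-\mu\|^2}{\sigma^2},\qquad C(s)=\frac{\|y-\hat y(s)\|^2}{\sigma^2}+2\kappa(s).$$

For $0<\delta<1$ and $x\ge0$, put

$$\omega_\delta(x)=32\left\{\sqrt{(x+1)\log\frac{4(x+1)}{\delta}}+\log\frac{4(x+1)}{\delta}\right\}.$$

THEOREM 3: *In Setting B, with probability at least $1-\delta$, simultaneously for all $s\in\mathcal S$,*

$$\left|C(s)-\frac{\|\varepsilon\|^2}{\sigma^2}-L(s)\right|\le\omega_\delta\big(L(s)+\kappa(s)\big).$$

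The usual optimism theorems are identities in expectation for one prediction rule. Theorem 3 holds for the observed sample, so it remains valid at a point of the path chosen from the data. The constant 32 has not been optimized. We make no claim for the version of $C_p$ that uses $k(s)$ without averaging.

## 4 Stepwise Selection for the Linear Regression Model

We assume Setting B until Section 4.4. A model is a set $M$ of columns, and it is *correct* if its span contains $\mu$. We write $\hat y_M$ for its least squares fit and $\mathrm{RSS}(M)=\|y-\hat y_M\|^2$.

Let $T_k(M)$ be the statistic $T_k$ computed after replacing $y$ and the remaining columns by their residuals on $M$. This amounts to running the lasso with the variables of $M$ unpenalized. If only one covariate remains, $\sigma^2T_1(M)$ is the squared distance between two consecutive least squares fits, which is the apparent divergence used by the PDC.

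Given a sequence $\emptyset=M_0\subset M_1\subset\dots\subset M_K$ and a constant $c>0$, we stop at

$$\hat\jmath=\min\{j:\ T_k(M_j)\le ck\ \text{ for all }k\ge1\}. \tag{3}$$

A natural sequence is obtained by adding the first variable that enters this lasso path:

$$M_{j+1}=M_j\cup\Big\{\operatorname*{argmax}_{i\notin M_j}\ |x_i^T(y-\hat y_{M_j})|\Big\}, \tag{4}$$

with ties broken arbitrarily. This is orthogonal matching pursuit.

### 4.1 Underfitting

Excluding underfitting requires conditions on the design and the signal. Let $S$ be a nonempty set of columns. We assume the exact recovery condition of Tropp (2004):

(A.1) The smallest eigenvalue $\tau$ of $X_S^TX_S$ is positive, and
$\gamma=1-\max_{i\notin S}\|(X_S^TX_S)^{-1}X_S^Tx_i\|_1>0$.

Let $b$ be the smallest absolute least squares coefficient in the model $S$, and let $\nu=\max_{i\notin S}|x_i^T(y-\hat y_S)|$. Define the event

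$$\mathcal E_c=\left\{\tau b^2-\frac{\nu^2}{\gamma^2\tau}>c\sigma^2\right\}.$$

THEOREM 4: *Under (A.1) and on the event $\mathcal E_c$, the ordering (4) gives $M_{|S|}=S$ and the rule (3) gives $\hat\jmath\ge|S|$.*

The candidates outside $S$ enter only through $\gamma$ and the realized maximum $\nu$. For orthonormal columns, $\mathcal E_c$ says that the smallest squared $z$-score in $S$ exceeds the largest one outside $S$ by more than $c$. A nonnegative gap is needed in any case for the ordering to reach $S$.

### 4.2 Probability of Overfitting

The next theorem needs no condition on the design. For $c>2$, put

$$q=\frac c2\,e^{1-c/2}<1,\qquad \alpha(c)=\sum_{k\ge1}\Pr(\chi^2_{2k}>ck)\le\frac{q}{1-q}.$$

THEOREM 5: *Let $S$ be a non-random correct model, possibly empty. Let $\hat k$ be the smallest maximizer of $T_k(S)-ck$ over $k\ge0$, that is, the number of superfluous variables admitted by the penalty $c$ on the lasso path started from $S$.*

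*(a) If $c>2$, then for any sequence of models, which may depend on the data,*

$$\Pr(M_j=S\text{ for some }j<\hat\jmath)\le\alpha(c).$$

*(b) If $c>2$, then $\Pr(\hat k\ge m)\le q^m/(1-q)$ for every $m\ge1$.*

*(c) If $c\le2$, $\mu=0$, $S=\emptyset$ and $X=I_K$, then $\hat k\to\infty$ in probability and $\Pr(\hat\jmath>0)\to1$ as $K\to\infty$.*

For example, $\alpha(7)<0.043$, whatever the number of candidates and their correlations. Parts (b) and (c) show that the penalty 2 of $C_p$ and the AIC is exactly the critical value for a bounded number of noise variables.

### 4.3 Consistency and Asymptotic Loss Efficiency

If $S$ is correct and satisfies (A.1), Theorems 4 and 5 show that the procedure (3)–(4) satisfies

$$\Pr(M_{\hat\jmath}=S)\ge\Pr(\mathcal E_c)-\alpha(c).$$

It is therefore consistent whenever $c_n\to\infty$ and $\Pr(\mathcal E_{c_n})\to1$. The threshold may diverge arbitrarily slowly, however fast $K$ grows.

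For prediction we choose a point on the lasso path itself. Neither (A.1) nor a correct model is needed. Let $L^*=\min_{0\le s\le D}L(s)$, let $s^*$ minimize $L$ over $\mathcal S$, and put $\pi(x)=\sqrt x\,\log(1+x)$.

THEOREM 6: *(a) Let $\hat s$ minimize $C(s)+\omega_\delta(\kappa(s))$ over $\mathcal S$. With probability at least $1-\delta$,*

$$L(\hat s)-\omega_\delta(L(\hat s))\le\min_{s\in\mathcal S}\left\{L(s)+\omega_\delta(L(s))+2\omega_\delta(\kappa(s))\right\}.$$

*(b) Let $\hat s$ minimize $C(s)+\pi(\kappa(s))$ over $\mathcal S$. Along any sequence of designs and means for which $L^*\to\infty$ and $\pi(\kappa(s^*))/L^*\to0$ in probability, we have $L(\hat s)/L^*\to1$ in probability.*

The second condition in (b) allows the size of the oracle model to be almost as large as the square of its loss.

### 4.4 Arbitrary Ordering Rules

Theorem 5(a) says nothing when the sequence jumps over $S$ and first becomes correct at a random superset. Theorem 1 covers this case. For $0<\alpha<1$, put

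$$z_k=\log\frac{(k+1)(k+2)}{\alpha},\qquad t_k=2k+2\sqrt{2kz_k}+2z_k,\qquad U=\min_{k\ge0}\{V(y-\hat y(T_k))+t_k\}.$$

THEOREM 7: *(a) In Setting A, with probability at least $1-\alpha$, every correct model $M$ satisfies $\min_\beta V(y-X_M\beta)\le U$. On this event, stopping at the first model with deviance at most $U$ never goes past the first correct model, however the sequence was built.*

*(b) For Gaussian errors with unknown $\sigma$, with probability at least $1-2\alpha$,*

$$\sigma^2\le\bar\sigma^2:=\min_k\frac{\|y-\hat y(T_k)\|^2}{n-2\sqrt{n\log(1/\alpha)}-t_k},$$

*where the minimum is over the $k$ with a positive denominator, and is infinite if there are none.*

The fits $\hat y(T_k)$ do not depend on $\sigma$, so $\bar\sigma$ can be computed even when $K\gg n$. Using it in (3) raises the bound of Theorem 5(a) by at most $2\alpha$.

REMARK D: *Our power guarantee for the rule in Theorem 7(a) is weaker than for (3). In Setting B under (A.1), inequalities (A-7) and (A-8) below show that it rejects every proper subset of $S$ when $\tau b^2>|S|\nu^2/(\gamma^2\tau)+\sigma^2t_{|S|}$. Neither rule controls noise variables that the ordering places before the first correct model.*

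# Appendices

## A Related Methods

For a fixed order, the overfitting probabilities of $C_p$ were obtained by Woodroofe (1982). Its efficiency was studied by Shibata (1981) and Li (1987), and Kneip (1994) gave dimension-free bounds for ordered linear smoothers. When subsets are searched and refitted, penalties of order $\log K$ arise (Foster and George, 1994). Fan and Zhou (2016) studied the likelihood ratio of the best spurious subset, whose law depends on $K$ and on the design.

Efron et al. (2004) proposed $C_p$ for least angle regression, and Loubes and Massart (2004) and Stine (2004) discussed its behavior, mainly for orthogonal designs. The degrees of freedom of the lasso at a fixed penalty were found by Zou et al. (2007) and Tibshirani and Taylor (2012). Their formula implies that, at a fixed penalty and for Gaussian errors, the expected likelihood ratio statistic is at most twice the expected model size. Bellec and Zhang (2021) bounded the variance of the resulting risk estimate and gave oracle inequalities that depend on the number of tuning values compared. Flynn et al. (2013) proved efficiency of tuning criteria for penalized regression under growth conditions on the dimension. Miolane and Montanari (2021) obtained uniform risk estimation for Gaussian random designs.

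The results closest to Theorem 2 come from testing along the path. Lockhart et al. (2014) found the joint limit of several steps for orthogonal designs, and an asymptotic one-step bound under conditions on the design. Taylor et al. (2016) gave the exact conditional law of the first knot, which yields the case $k=1$ of Theorem 2 for unit-norm columns. Tibshirani et al. (2016) gave exact conditional tests for later steps. Azaïs and De Castro (2022) derived the joint law of the knots of least angle regression under an irrepresentability check. Theorem 2 needs no such condition and allows deletions. Theorem 1 also allows an arbitrary mean and non-Gaussian errors.

The description of the lasso by faces and normal cones is standard (Tibshirani and Taylor, 2012), and Zhou (2014) used related coordinates to compute its sampling density. Scaling along normal cones is the idea behind Steiner formulas (Schneider, 2014). For $X=I_n$ and $k=n$, Theorem 1 reduces to a known bound on $\log\{\max f/f(\varepsilon)\}$ for log-concave densities (see Fradelizi et al., 2016). The proof of Theorem 4 is the usual primal-dual argument (Tropp, 2004; Wainwright, 2009).

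## B Proofs

### B.1 A Scaling Identity

The case $X=0$ is trivial, so assume $X\ne0$. Let $P=\{v\in\mathbb R^n:\|X^Tv\|_\infty\le1\}$. Its boundary is the disjoint union of finitely many relatively open faces $F$.

The normal cone $N_F$ is generated by the signed columns $\pm x_i$ for which $\pm x_i^Tv=1$ on $F$. Let $E_F$ be its linear span and $k_F=\dim E_F$. All points of $F$ have the same orthogonal projection $u_F$ on $E_F$. Each generator has inner product 1 with $u_F$, so $\langle u_F,m\rangle>0$ for every nonzero $m\in N_F$.

In integrals over $(y,s)$ we write $m=\hat y(s)$ and $r=y-m$.

LEMMA A-1: *In Setting A, for every Borel function $G\ge0$ and every $\zeta>0$,*

$$\int_{\mathbb R^n}\int_0^{D}\zeta^{k(s)}\,G(r,\zeta m)\,ds\,dy=\int_{\mathbb R^n}\int_0^{D}G(r,m)\,ds\,dy .$$

PROOF: *Step 1: parametrization.* Let $0<s<D$. A solution $\beta$ of (2) is nonzero and meets the constraint with equality, since it could otherwise be shrunk. Two solutions have the same fit, since by strict convexity their midpoint would otherwise be a solution with slack.

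Slater's condition holds. The optimality conditions therefore give $\nabla V(r)=\lambda v$, with $\lambda>0$ and $X^Tv\in\partial\|\beta\|_1$. Hence $v$ lies in a boundary face $F$ and $m\in N_F\setminus\{0\}$. Put

$$R_F=\{r:\ \nabla V(r)\in\lambda F\text{ for some }\lambda>0\}.$$

These sets are disjoint, because $\lambda=\|X^T\nabla V(r)\|_\infty$.

Conversely, let $r\in R_F$ and $m\in N_F\setminus\{0\}$. Put $y=r+m$ and $s=V(y)-V(r)$. Then $s\ge\lambda\langle u_F,m\rangle>0$, and $s<D$ because $X^T\nabla V(r)\ne0$. Writing $m$ as a nonnegative combination of the generators of $N_F$ gives a vector $\beta$ that satisfies the optimality conditions. So the pairs $(y,s)$ with $0<s<D$ correspond bijectively to the pairs $(r,m)\in\bigcup_F R_F\times(N_F\setminus\{0\})$.

*Step 2: product structure.* Fix $F$. Let $w$ be the projection of $y$, or equivalently of $r$, on $E_F^\perp$, and let $\rho=V(y)-s=V(r)$. We claim that $r\mapsto(w,\rho)$ is injective on $R_F$. Suppose that $r\ne r'$ have the same image. Then $r'-r\in E_F$, and strict convexity gives

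$$0>\langle\nabla V(r),r'-r\rangle=\lambda\langle u_F,r'-r\rangle .$$

Exchanging $r$ and $r'$ gives the opposite sign, which is a contradiction.

The set $R_F$ is $\sigma$-compact. So its image $B_F$ is a Borel set, and the inverse map $r(w,\rho)$ is Borel. For fixed $(w,\rho)\in B_F$, the projection of $y$ on $E_F$ is a fixed translate of $m$. By Fubini's theorem, the contribution of $F$ to the right-hand side of the lemma is

$$\int_{B_F}\int_{N_F}G\big(r(w,\rho),m\big)\,dm\,dw\,d\rho . \tag{A-1}$$

*Step 3: scaling.* Almost no $m\in N_F$ lies in the span of fewer than $k_F$ columns. By Carathéodory's theorem for cones, some solution uses at most $k_F$ columns. Hence $k(s)=k_F$ almost everywhere on this piece. Since $N_F$ is a cone of dimension $k_F$, replacing $G(r,m)$ by $\zeta^{k_F}G(r,\zeta m)$ leaves (A-1) unchanged. Summing over $F$ completes the proof. □

### B.2 Proof of Theorem 1

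Fix $0<\zeta\le1$ and put $\ell_\mu(r,m)=V(r+m-\mu)-V(r)$. By convexity,

$$\ell_{\zeta\mu}(r,\zeta m)=V\big(r+\zeta(m-\mu)\big)-V(r)\le\zeta\,\ell_\mu(r,m). \tag{A-2}$$

Apply Lemma A-1 to $G(r,m)=f(r)\mathbf 1\{\ell_{\zeta\mu}(r,m)\le\zeta t\}$. With (A-2), this gives

$$\iint\zeta^{k(s)}f(r)\mathbf 1\{\ell_\mu(r,m)\le t\}\,ds\,dy\le\iint f(r)\mathbf 1\{\ell_{\zeta\mu}(r,m)\le\zeta t\}\,ds\,dy .$$

Along the path, $\ell_\mu=W_0+s$ and $f(r)=f(y-\mu)e^{\ell_\mu/2}$. The same relations hold with $\zeta\mu$ in place of $\mu$. Therefore

$$\mathbb E_\mu\int_0^D\zeta^{k(s)}e^{(W_0+s)/2}\mathbf 1\{W_0+s\le t\}\,ds\le\mathbb E_{\zeta\mu}\int_0^De^{(W_0+s)/2}\mathbf 1\{W_0+s\le\zeta t\}\,ds, \tag{A-3}$$

where $W_0$ is computed on each side with the indicated mean. Define

$$a(\mu,t)=\mathbb E_\mu\min\{e^{W_0/2},e^{t/2}\}=\int f(y)\min\left\{1,e^{\{t-\ell_\mu(y,0)\}/2}\right\}dy .$$

The right-hand side of (A-3) is at most $2\{e^{\zeta t/2}-a(\zeta\mu,\zeta t)\}$.

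On the event $W_k\ge t$, we have $D\ge T_k\ge t-W_0$. The integral on the left of (A-3) is then at least $2\zeta^k\big(e^{t/2}-\min\{e^{W_0/2},e^{t/2}\}\big)$. It follows that

$$\zeta^ke^{t/2}\Pr(W_k\ge t)-a(\mu,t)\le e^{\zeta t/2}-a(\zeta\mu,\zeta t).$$

Inequality (A-2) with $m=0$, together with $\min\{1,e^{\zeta x}\}\ge\min\{1,e^x\}$, shows that $a(\zeta\mu,\zeta t)\ge a(\mu,t)$. Hence

$$\Pr(W_k\ge t)\le\zeta^{-k}e^{-(1-\zeta)t/2}.$$

Taking $\zeta=2k/t$ proves the first claim.

For the second claim with $k\ge1$, put $\xi=\sqrt{2x/k}$ and $t=2k(1+\xi+\xi^2/2)$, and use $1+\xi+\xi^2/2\le e^\xi$. For $k=0$, use $\mathbb Ee^{W_0/2}=1$ and Markov's inequality. □

### B.3 Proof of Theorem 2

Take $\sigma=1$ and let $\phi$ be the standard Gaussian density on $\mathbb R^n$. From now on the lasso objective is written $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, so that $r$ is the projection of $y$ on $\lambda P$. The path is followed as $\lambda$ decreases.

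When $r\in\lambda F$, we have $r=w+\lambda u_F$ and

$$s=\|m\|^2+2\lambda\langle u_F,m\rangle,\qquad |ds|=2\lambda\|u_F\|^2\,|d\lambda|\ \text{ for fixed }y. \tag{A-4}$$

For $w\in E_F^\perp$, the set $I_F(w)=\{\lambda>0:w+\lambda u_F\in\lambda F\}$ is an open interval. When it is nonempty, we denote its endpoints by $0\le\lambda_-(w)<\lambda_+(w)\le\infty$. The path is on $F$ at $\lambda$ exactly when $\lambda\in I_F(w)$ and $y-w-\lambda u_F\in N_F$.

*Step 1: changes of face.* In this step the interior of $P$ also counts as a face, with $k_F=0$. The polyhedral cells

$$\mathcal C_F=\{(r+m,\lambda):\ \lambda>0,\ r\in\lambda\bar F,\ m\in N_F\}$$

cover $\mathbb R^n\times(0,\infty)$. To a point $(y,\lambda)$, attach the face $F_1$ that contains $r/\lambda$ and the face $F_2$ whose normal cone contains $m$ in its relative interior. The point belongs to $\mathcal C_F$ exactly when $\bar F_1\subset\bar F\subset\bar F_2$.

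The points with a given pair $(F_1,F_2)$ form a relatively open convex set of dimension $n+1-(k_{F_1}-k_{F_2})$. Discard the $y$ that lie in the projection of such a set of dimension less than $n$. Discard also those in the projection of such a set of dimension $n$ that is parallel to the $\lambda$-axis. This removes a null set.

For every remaining $y$, each change of face is a transversal crossing between exactly two cells. It takes place between a face $F$ and one of its facets, so the size changes by one. It occurs at an endpoint of $I_F(w)$, with $m\in N_F$. Two consequences follow.

- Every passage from size $k+1$ to size $k$ is an entry into a face $F$ with $k_F=k$. It occurs at $\lambda_+(w)$, with $y-w-\lambda_+u_F\in N_F$.
- Suppose that $k_F=k$, that $I_F(w)\neq\emptyset$, and that $y-w-\lambda_-u_F$ lies in the relative interior of $N_F$. Then the path is on $F$ just above $\lambda_-$. At $\lambda_-$ it passes to size $k+1$ if $\lambda_->0$, and it ends if $\lambda_-=0$.

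*Step 2: counting crossings.* Let $p_k(s)=\Pr(s<D,\ k(s)\le k)$, so that $p_0(s)=0$ for $s>0$. Let $k\ge1$, and let $g\ge0$ be smooth with compact support in $(0,\infty)$.

For almost every $y$, the integral $\int_0^Dg'(s)\mathbf 1\{k(s)\le k\}\,ds$ is a sum over the maximal intervals on which the size is at most $k$. Each interval contributes the value of $g$ at its right end minus the value at its left end. By Step 1,

$$\int g'p_k\ge\sum_{F:\,k_F=k}\int\big\{J_F(w,\lambda_-(w))-J_F(w,\lambda_+(w))\big\}\,dw . \tag{A-5}$$

Here the integral is over the $w$ with $I_F(w)\ne\emptyset$, we set $J_F(w,\infty)=0$, and

$$J_F(w,\lambda)=\int_{N_F}\phi(w+\lambda u_F+m)\,g(s)\,dm=\phi(w+\lambda u_F)\,Q_F(\lambda),\qquad Q_F(\lambda)=\int_{N_F}e^{-s/2}g(s)\,dm,$$

with $s$ given by (A-4).

*Step 3: monotonicity.* Write $m=\varrho\,e$ with $\|e\|=1$, and put $a=\langle u_F,e\rangle\ge0$. Then

$$\varrho=\sqrt{s+\lambda^2a^2}-\lambda a,\qquad \varrho^{k-1}\,d\varrho=\frac{\varrho^{k-1}}{2\sqrt{s+\lambda^2a^2}}\,ds .$$

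For fixed $s$, the last density is nonincreasing in $\lambda$. Hence $Q_F$ is nonincreasing. Since $\partial_\lambda\phi(w+\lambda u_F)=-\lambda\|u_F\|^2\phi(w+\lambda u_F)$, we obtain

$$J_F(w,\lambda_-)-J_F(w,\lambda_+)\ge\int_{\lambda_-}^{\lambda_+}\lambda\|u_F\|^2J_F(w,\lambda)\,d\lambda .$$

By (A-4), the integral of the right-hand side over $w$ equals $\frac12\mathbb E\int_0^Dg(s)\mathbf 1\{\text{the path is on }F\}\,ds$. So (A-5) becomes

$$\int g'p_k\ge\frac12\int g\,(p_k-p_{k-1}).$$

*Step 4: integration.* The last inequality says that $(e^{s/2}p_k)'\le\frac12e^{s/2}p_{k-1}$ in the sense of distributions on $(0,\infty)$. Since $p_k\le1$, it follows that for almost every $t$,

$$e^{t/2}p_k(t)\le1+\frac12\int_0^te^{s/2}p_{k-1}(s)\,ds .$$

By induction, for almost every $t$,

$$p_k(t)\le e^{-t/2}\sum_{i<k}\frac{(t/2)^i}{i!}=\Pr(\chi^2_{2k}\ge t).$$

We also have $\Pr(T_k>t)\le p_k(t)$ for almost every $t$. Monotonicity of the left-hand side and continuity of the $\chi^2$ tail give the stated bound for every $t$. The limit in (1) shows that it is sharp. □

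### B.4 Proof of Theorem 3

Take $\sigma=1$. We first bound the divergence between two predictions on the path.

LEMMA A-2: *For $0\le s\le s'\le D$, we have $\|\hat y(s')-\hat y(s)\|^2\le s'-s$.*

PROOF: Let $\beta'$ solve (2) at $s'$. Then $\hat y(s')$ is the projection of $y$ on the convex set $\{X\beta:\|\beta\|_1\le\|\beta'\|_1\}$, and this set contains $\hat y(s)$. Therefore $\|y-\hat y(s)\|^2\ge\|y-\hat y(s')\|^2+\|\hat y(s')-\hat y(s)\|^2$. □

Put $h=\hat y(s)-\mu$ and $O(s)=\langle\varepsilon,h\rangle$. Then

$$C(s)-\|\varepsilon\|^2-L(s)=2\{\kappa(s)-O(s)\}.$$

Let $0<|\theta|\le1/2$ and $\zeta=1-\theta$. Apply Lemma A-1 to

$$G(r,m)=\phi(r+m-\zeta\mu)\,\psi\big(\ell_{\zeta\mu}(r,m)\big),\qquad \psi(x)=\frac{\theta^2}{8\zeta}\exp\left(-\frac{\theta^2|x|}{4\zeta}\right).$$

The right-hand side of the lemma is at most $\int\psi=1$, because $\ell_{\zeta\mu}$ increases at unit speed along the path. On the left-hand side,

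$$\phi(r+\zeta h)=\phi(\varepsilon)\,e^{\theta O-\theta^2L/2},\qquad \ell_{\zeta\mu}(r,\zeta m)=\zeta\{2O-(1+\theta)L\}.$$

Using $\zeta\le3/2$ and $\log(1-\theta)\ge-\theta-\theta^2$, we obtain

$$\mathbb E\int_0^D\exp\left[\theta\{O(s)-k(s)\}-\theta^2\left\{\tfrac12|O(s)|+L(s)+k(s)\right\}\right]ds\le\frac{12}{\theta^2}. \tag{A-6}$$

By Markov's inequality, outside an event of probability $2\delta\sum_{i\ge1}4^{-i}=2\delta/3$, the integral in (A-6) is at most $12/(\delta\theta^4)$ for all $\theta=\pm2^{-i}$ with $i\ge1$. We work outside this event.

Fix $s\in[1,D]$ and put

$$A=|O(s)-\kappa(s)|,\qquad B=\sqrt{L(s)}+1,\qquad N=L(s)+\kappa(s)+1,\qquad \Lambda=\log(4N/\delta)>1 .$$

For $s'\in[s-1,s]$, Lemma A-2 gives $L(s')\le B^2$ and $|L(s')-L(s)|\le2\sqrt{L(s)}+1$. Since $2O(s')-L(s')=W_0+s'$, we also have $|O(s')-O(s)|\le B$.

Restrict the integral in (A-6) to $[s-1,s]$ and apply Jensen's inequality. Using both signs of $\theta$, we get for every $\eta=2^{-i}$

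$$A-B\le\eta\left\{\frac{A+\kappa(s)+B}{2}+B^2+\kappa(s)\right\}+\frac1\eta\log\frac{12}{\delta\eta^4}.$$

Since $\eta\le1/2$ and $B^2+\frac32\kappa(s)\le2N$, this implies

$$\tfrac34A\le\tfrac54\sqrt{2N}+2\eta N+\frac1\eta\log\frac{12}{\delta\eta^4}.$$

Choose the largest $\eta=2^{-i}$, $i\ge1$, that does not exceed $\sqrt{\Lambda/N}$. Then $1/\eta\le2\max\{1,\sqrt{N/\Lambda}\}\le2\sqrt N$. The logarithm is therefore at most $\log(192N^2/\delta)\le4\Lambda$. Hence $\frac34A\le12(\sqrt{N\Lambda}+\Lambda)$, which is the claimed bound.

For $s=0$, we have $|O(0)|=|\langle\varepsilon,\mu\rangle|\le\sqrt{2L(0)\log(6/\delta)}$ outside an event of probability $\delta/3$. This is also within the claimed bound. □

### B.5 Proof of Theorem 4

Let $M$ be a proper subset of $S$. Put $k=|S\setminus M|$ and $\lambda_*=\nu/\gamma$. For $\lambda>\lambda_*$, solve the lasso using only the columns in $S$, with those in $M$ unpenalized. Its residual is

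$$r=y-\hat y_S+\lambda X_S(X_S^TX_S)^{-1}v,$$

where $v$ vanishes on $M$ and $\|v\|_\infty\le1$. For $i\notin S$, we have $|x_i^Tr|\le\nu+\lambda(1-\gamma)<\lambda$. So this solution also solves the problem with all columns. The path therefore uses at most $k$ penalized variables as long as $\lambda>\lambda_*$. Moreover,

$$\|r\|^2\le\mathrm{RSS}(S)+k\lambda^2/\tau. \tag{A-7}$$

The least squares coefficients of $S$ and of $M$ differ by at least $b$ in $k$ coordinates. Hence

$$\mathrm{RSS}(M)-\mathrm{RSS}(S)=\|\hat y_S-\hat y_M\|^2\ge k\tau b^2. \tag{A-8}$$

Letting $\lambda\downarrow\lambda_*$ gives $\sigma^2T_k(M)\ge k(\tau b^2-\lambda_*^2/\tau)$, which exceeds $ck\sigma^2$ on $\mathcal E_c$. So the rule (3) does not stop at $M$.

The same bounds show that the path leaves $\hat y_M$ at a level $\lambda_1>\lambda_*$. This level is $\lambda_1=\max_i|x_i^T(y-\hat y_M)|$. At $\lambda_1$ the residual is $y-\hat y_M$, and $|x_i^Tr|<\lambda_1$ for all $i\notin S$. Hence (4) adds a variable of $S\setminus M$. Induction from $M_0=\emptyset$ completes the proof. □

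### B.6 Proof of Theorem 5

Since $S$ is correct, the residual of $y$ on $S$ equals that of $\varepsilon$. So $T_k(S)$ is the statistic $T_k$ for the response $\varepsilon$ and the non-random design formed by the residualized columns. Theorem 2 and the Chernoff bound give

$$\Pr(T_k(S)>ck)\le\Pr(\chi^2_{2k}>ck)\le q^k .$$

The event in (a) implies that $T_k(S)>ck$ for some $k\ge1$. The event in (b) implies this for some $k\ge m$. Union bounds prove both claims.

For (c), by (1) the process $(T_k-ck)$ converges in finite-dimensional distributions to a random walk with increments distributed as $\chi^2_2-c$. For $c\le2$ this walk is almost surely unbounded above. So, for each fixed $m$, the probability that the maximum is attained at some $k\le m$ tends to zero. Finally, $\hat k\ge1$ implies $\hat\jmath>0$. □

### B.7 Proof of Theorem 6

The function $\omega_\delta$ is nonnegative and concave, hence subadditive. On the event of Theorem 3, for every $s\in\mathcal S$,

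$$\begin{aligned}
L(\hat s)-\omega_\delta(L(\hat s))&\le C(\hat s)+\omega_\delta(\kappa(\hat s))-\|\varepsilon\|^2/\sigma^2\\
&\le C(s)+\omega_\delta(\kappa(s))-\|\varepsilon\|^2/\sigma^2\\
&\le L(s)+\omega_\delta(L(s))+2\omega_\delta(\kappa(s)).
\end{aligned}$$

This proves (a).

For (b), the constant $B_\delta=\sup_{x\ge0}\{\omega_\delta(x)-\pi(x)\}$ is finite and depends only on $\delta$. The same argument shows that, with probability at least $1-\delta$,

$$L(\hat s)-\pi(L(\hat s))\le L(s^*)+\pi(L(s^*))+2\pi(\kappa(s^*))+4B_\delta .$$

By Lemma A-2, $\sqrt{L(s^*)}\le\sqrt{L^*}+1$. The right-hand side is therefore $L^*\{1+o_p(1)\}$. Since $L(\hat s)\ge L^*\to\infty$, $\pi(x)=o(x)$ and $\delta$ is arbitrary, the claim follows. □

### B.8 Proof of Theorem 7

We have $\sum_{k\ge0}e^{-z_k}=\alpha$. By Theorem 1, with probability at least $1-\alpha$ we have $W_k\le t_k$ for all $k$. This event is the same as $V(\varepsilon)\le U$. Every correct model has minimal deviance at most $V(y-\mu)=V(\varepsilon)$, which proves (a).

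For Gaussian errors, the same event gives $\|y-\hat y(T_k)\|^2\ge\|\varepsilon\|^2-\sigma^2t_k$ for all $k$. Part (b) follows from the bound $\Pr(\chi^2_n\le n-2\sqrt{nx})\le e^{-x}$ of Laurent and Massart (2000), with $x=\log(1/\alpha)$. □
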